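# An Elementary Proof of the Limit Law for the Maximal Deviation of a Histogram Density Estimate

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Consider a sample $X_1,\dots,X_n$ from a d.f. $F$ with density $f$, and denote its order statistics by $Y_1<\dots<Y_n$ and its empirical d.f. by $F_n$. Fix $\alpha\in[0,1]$, take positive integers $k=k_n$, and put $r=[\alpha k]$, $l=k-r$. We study the following version of the histogram estimate of Van Ryzin (1973):

$$f_n(x)=\frac{k/n}{Y_{A+k}-Y_A},\qquad A=A_n(x)=nF_n(x)-l. \tag{1.1}$$

Liu and Van Ryzin proved that the maximal normalized deviation of $f_n$ over a compact interval has a double exponential limit law, when $f$ is smooth and positive near the interval and $k$ grows at a suitable rate. Related laws are due to Bickel and Rosenblatt (1973) for kernel estimates and to Mack (1982) for nearest neighbor estimates. The proof of Liu and Van Ryzin passes through five auxiliary processes and rests on four substantial theorems:

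- the representation of intermediate order statistics of Watts (1980);
- the oscillation theorem of Stute (1982);
- the strong approximation of Komlós, Major and Tusnády (1975);
- the Gaussian extreme value theorem of Bickel and Rosenblatt, with the constant of Pickands (1969).

The proof given here uses none of these. It treats the spacings in (1.1) as moving sums of exponential variables and computes their rate of exceedance by the ballot theorem. The other tools are Stirling's formula and the inequalities of Kolmogorov and Harris. Under the same assumptions on $f$, it needs only $k/n\to0$ and $(\log n)^3=o(k)$, which is less than Liu and Van Ryzin require.

Several of the ideas have precedents. Mijatović and Vysotsky (2015) used exponential moving sums to find the limit law of the largest $k$-spacing for fixed $k$, where exceedances do not cluster. Counting only the first exceedance of a cluster is a standard device; see O'Brien (1987) and Arratia, Gordon and Waterman (1990). Fang and Siegmund (2016) combine it with Stein's method for moving sums whose threshold is a fixed amount above the mean per summand, whereas here that amount tends to zero. Ballot-type counting for scan statistics goes back to Naus (1965, 1982). The Poisson scanning process was studied through upcrossings by Alm (1983) and with a correlation inequality by Janson (1984). Our contribution is a short, complete argument along these lines for growing $k$ and for both tails at once.

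Confidence bands and the corresponding law for a hazard rate estimate follow under an additional upper bound on $k$.

## II. Main Results

Let $J=[a,b]$ with $a<b$, and let $J_\delta=[a-\delta,b+\delta]$ with $\delta>0$. We assume throughout that

$$0<m\le f\le M<\infty \text{ on } J_\delta,\qquad f' \text{ exists and is bounded on } J_\delta. \tag{2.1}$$

Then $0<F(a)<F(b)<1$. If $k/n\to0$, it follows that $1\le A_n(x)\le n-k$ for all $x\in J$ with probability tending to one. The definition of $f_n$ outside this event is immaterial.

For $x\in J$ and large $n$, define $c_n(x),d_n(x)\ge0$ by

$$F(x+c_n(x))-F(x)=r/n,\qquad F(x)-F(x-d_n(x))=l/n,$$

and let $\bar f_n(x)=(k/n)/(c_n(x)+d_n(x))$. The two deviation processes are

$$\hat Q_n(x)=\sqrt k\,\frac{f_n(x)-\bar f_n(x)}{f(x)},\qquad Q_n(x)=\sqrt k\,\frac{f_n(x)-f(x)}{f(x)}.$$

With $p=F(b)-F(a)$ and $T=np/k$, the norming constants are

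$$a_n=(2\log T)^{1/2},\qquad b_n=a_n+\frac{\log\log T-\log\pi}{2a_n}.$$

**Theorem 1.** *Assume (2.1), $k/n\to0$ and $(\log n)^3=o(k)$. Then for every real $\lambda$,*

$$\lim_{n\to\infty}P\Big\{a_n\Big[\sup_J|\hat Q_n(x)|-b_n\Big]\le\lambda\Big\}=\exp\{-2e^{-\lambda}\}. \tag{2.2}$$

This contains Theorem 1 of Liu and Van Ryzin, who assume in addition that $(\log n)^3(\log(n/k))^2=o(k)$ and $k^{5/4}=o(n(\log n)^{1/4})$. When the bias is small, we may center at $f$ itself.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and one of the following:*

*(a) $k^3\log(n/k)=o(n^2)$;*

*(b) $\alpha=1/2$, $f''$ exists and is bounded on $J_\delta$, and $k^5\log(n/k)=o(n^4)$.*

*Then (2.2) holds with $Q_n$ in place of $\hat Q_n$, and*

$$\lim_{n\to\infty}P\Big\{|f_n(x)-f(x)|\le \frac{f_n(x)}{\sqrt k}\Big(b_n+\frac{\lambda}{a_n}\Big)\text{ for all }x\in J\Big\}=\exp\{-2e^{-\lambda}\}.$$

## III. Proofs

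Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and put

$$S_j=\xi_1+\dots+\xi_j,\qquad D_j=S_{j+k}-S_j,\qquad V_j=\sqrt k\,\Big(\frac{k}{D_j}-1\Big),\qquad j\ge0.$$

The points $S_1,S_2,\dots$ form a Poisson process of unit rate. We use the familiar fact that, given their number, its points in $(0,y)$ form an ordered uniform sample, independent of the points beyond $y$. We also need four classical results.

**Proposition 1** (see Pyke, 1965, Sect. 4.1). *The variables $U_i=S_i/S_{n+1}$, $1\le i\le n$, are jointly distributed as the order statistics of $n$ independent uniform variables on $(0,1)$.*

**Proposition 2** (Kolmogorov's inequality). *For $t>0$, $P(\max_{i\le N}|S_i-i|\ge t)\le N/t^2$.*

**Proposition 3** (ballot theorem; see Feller, 1968, Ch. III). *Let $s_1<\dots<s_\mu$ and $t_1<\dots<t_\nu$, with $\mu\ge\nu$, be independent ordered uniform samples from the same interval. Then*

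$$P(s_i<t_i\text{ for all }i\le\nu)=1-\frac{\nu}{\mu+1}.$$

Indeed, by the reflection principle, $\binom{\mu+\nu}{\nu-1}$ of the $\binom{\mu+\nu}{\nu}$ equally likely interlacings violate the condition.

**Proposition 4** (Harris, 1960; Esary, Proschan and Walkup, 1967). *If $H$ is an increasing and $H'$ a decreasing event in finitely many independent real random variables, then $P(H\cap H')\le P(H)P(H')$.*

The first lemma shows that the waiting time for a rare value of $D_j$ is nearly geometric, and the second evaluates the parameter. The third combines them, and the fourth returns to the estimate.

**Lemma 1.** *For a Borel set $I$, let $\tau=\inf\{j\ge1:D_j\in I\}$, and put*

$$q=P(D_0\in I;\ D_1,\dots,D_k\notin I),\qquad \beta=P(\tau\le k).$$

*Then $|P(\tau>N)-(1-q)^N|\le5\beta$ for every $N\ge1$.*

*Proof.* For $i>k$ let $C_i=\{D_i\in I;\ D_{i-1},\dots,D_{i-k}\notin I\}$. This event depends only on $\xi_{i-k+1},\dots,\xi_{i+k}$, and reversing their order shows that $P(C_i)=q$.

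For $j\ge0$, the events $C_{j+k+1},\dots,C_{j+2k}$ are disjoint. Their union lies in the event that one of $D_{j+k+1},\dots,D_{j+2k}$ belongs to $I$, which has probability $\beta$ and is independent of $\{\tau=j\}$. Hence

$$kq\le\beta,\qquad \sum_{i=j+k+1}^{j+2k}P(C_i,\ \tau=j)\le\beta P(\tau=j). \tag{3.1}$$

Put $e_i=P(\tau>i)-(1-q)P(\tau>i-1)=qP(\tau\ge i)-P(\tau=i)$. By telescoping,

$$P(\tau>N)-(1-q)^N=\sum_{i=1}^N(1-q)^{N-i}e_i,$$

so it suffices to show that $\sum_i|e_i|\le5\beta$. The terms with $i\le k$ contribute at most $kq+\beta\le2\beta$.

For $i>k$ we have $\{\tau=i\}=C_i\cap\{\tau\ge i\}$. Moreover, $C_i$ is independent of $\{\tau\le i-2k\}$ and disjoint from $\{i-k\le\tau<i\}$. Therefore

$$\begin{aligned}e_i&=P(C_i,\ \tau<i)-qP(\tau<i)\\&=P(C_i,\ i-2k<\tau<i-k)-qP(i-2k<\tau<i).\end{aligned}$$

Summed over $i>k$, the first term gives at most $\beta$ by (3.1), and the second at most $2kq\le2\beta$. ∎

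Let $q_+(y)$ and $q_-(y)$ be the values of $q$ for $I=(y,\infty)$ and $I=(0,y)$ respectively, and let $w(y)=e^{-y}y^k/k!$.

**Lemma 2.** *Suppose that $k\to\infty$, $y/k\to1$ and $|y-k|/\sqrt k\to\infty$. Then*

$$q_\pm(y)\sim w(y)\,|y-k|/k,$$

*where the sign is that of $y-k$.*

*Proof.* Let $Z$ be a Poisson variable with mean $y$. We show that, for some $\theta\in[0,1]$,

$$q_-(y)=\frac{w(y)}{k+1}\big\{E(k+1-Z)^++\theta\big\}, \tag{3.2}$$

$$q_+(y)=\frac{k\,w(y)}{y^2}\big\{E(Z-k)^++P(Z>k)\big\}. \tag{3.3}$$

Since $E|Z-y|\le\sqrt y$, the braces equal $(k-y)^++O(\sqrt k)$ and $(y-k)^++O(\sqrt k)$ respectively, and the lemma follows.

*Short spacings.* The event $\{D_0<y;\ D_1,\dots,D_k\ge y\}$ forces $S_k<y<S_{k+1}$, which has probability $w(y)$. Condition on this. Then $s_i=S_i$, $i\le k$, is an ordered uniform sample from $(0,y)$, and the points $t_i=S_{k+i}-y$, $i\ge1$, form an independent Poisson process. The event becomes $\{s_i\le t_i\text{ for all }i\le k\}$.

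Let $Z$ count the $t_i$ in $(0,y)$. Given $Z=z\le k$, the inequalities with $i>z$ hold automatically, and Proposition 3 gives the probability $1-z/(k+1)$. Given $Z=z>k$, a favorable interlacing consists of one that is favorable for $z=k$, followed by the remaining $t$'s. The total number of interlacings increases with $z$, so the probability is at most its value $1/(k+1)$ at $z=k$. This proves (3.2).

*Long spacings.* Now take $S_k$ as the origin. The distances $S_k-S_{k-1},\dots,S_k-S_0$ are the first $k$ points of a Poisson process, and the points $t_i=S_{k+i}-S_k$, $i\ge1$, form an independent one. The event $\{D_0>y;\ D_1,\dots,D_k\le y\}$ forces $S_k-S_1<y<S_k$. This says that the first process has exactly $k-1$ points in $(0,y)$, and it has probability $kw(y)/y$.

Condition on this. Then $s_i=y-(S_k-S_i)$, $1\le i<k$, is an ordered uniform sample from $(0,y)$. Also $D_i=y+t_i-s_i$ for $1\le i<k$, and $D_k=t_k$. With $Z$ again counting the $t_i$ in $(0,y)$, the event becomes $\{Z\ge k;\ t_i\le s_i\text{ for all }i<k\}$. By Proposition 3 its probability is

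$$\sum_{z\ge k}P(Z=z)\Big(1-\frac{k-1}{z+1}\Big)=\frac1y\sum_{z\ge k}P(Z=z+1)(z+2-k)=\frac{E(Z-k)^++P(Z>k)}{y}.$$

This proves (3.3). ∎

**Lemma 3.** *Let $k$ be as in Theorem 1, let $u=b_n+\lambda/a_n$, and suppose that $N/(np)\to\rho\in(0,\infty)$. Then*

$$P\Big(\max_{1\le j\le N}|V_j|\le u\Big)\to\exp\{-2\rho e^{-\lambda}\}.$$

*Proof.* We have $u\sim(2\log T)^{1/2}\to\infty$ and $u^3/\sqrt k\to0$. Also

$$u^2/2=\log T+\tfrac12\log\log T-\tfrac12\log\pi+\lambda+o(1),$$

so that $(2\pi)^{-1/2}ue^{-u^2/2}\sim e^{-\lambda}/T$.

Put $y_\pm=k/(1\mp u/\sqrt k)$. Then $|V_j|\le u$ if and only if $y_-\le D_j\le y_+$, and $y_\pm-k\sim\pm u\sqrt k$. By Stirling's formula,

$$\begin{aligned}w(y_\pm)&\sim(2\pi k)^{-1/2}\exp\Big\{-k\Big(\frac{y_\pm}{k}-1-\log\frac{y_\pm}{k}\Big)\Big\}\\&=(2\pi k)^{-1/2}\exp\Big\{-\frac{u^2}{2}\mp\frac{2u^3}{3\sqrt k}+O\Big(\frac{u^4}{k}\Big)\Big\}.\end{aligned} \tag{3.4}$$

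Writing $q_\pm=q_\pm(y_\pm)$, we obtain from Lemma 2 that $q_\pm\sim e^{-\lambda}/(kT)$. Thus $Nq_\pm\to\rho e^{-\lambda}$.

We apply Lemma 1 to $(y_+,\infty)$, to $(0,y_-)$ and to their union. In all three cases $\beta=O(u^{-2})\to0$ by Proposition 2, because $|D_j-k|\le2\max_{i\le2k}|S_i-i|$ for $j\le k$. For the union, $q\le q_++q_-$ directly from the definition. Hence

$$P\Big(\max_{1\le j\le N}|V_j|\le u\Big)\ge(1-q_+-q_-)^N-o(1).$$

On the other hand, each $D_j$ is increasing in the $\xi_i$, so Proposition 4 gives

$$\begin{aligned}P\Big(\max_{1\le j\le N}|V_j|\le u\Big)&\le P\Big(\max_{1\le j\le N}D_j\le y_+\Big)\,P\Big(\min_{1\le j\le N}D_j\ge y_-\Big)\\&=(1-q_+)^N(1-q_-)^N+o(1).\end{aligned}$$

Both bounds tend to $\exp\{-2\rho e^{-\lambda}\}$. ∎

Let $G$ be the quantile function of $F$. By Proposition 1 we may assume from now on that $Y_i=G(U_i)$. All order symbols below are uniform in $x\in J$.

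**Lemma 4.** *If (2.1) holds and $k/n\to0$, then*

$$\bar f_n(x)=f(x)\big(1+O(k/n)\big),\qquad f_n(x)=\bar f_n(x)\,\frac{k}{D_A}\,\big(1+O_P(n^{-1/2})\big).$$

*Proof.* On $K=(F(a-\delta),F(b+\delta))$, the function $g=G'=1/(f\circ G)$ lies between $1/M$ and $1/m$ and has a bounded derivative. The difference quotient

$$\bar g(s,t)=\frac{G(t)-G(s)}{t-s}=\int_0^1g(s+v(t-s))\,dv$$

is therefore Lipschitz and bounded away from zero on $K^2$. Take $s=F(x)-l/n$ and $t=F(x)+r/n$. Then

$$\bar f_n(x)=\frac1{\bar g(s,t)},\qquad f(x)=\frac1{g(F(x))}, \tag{3.5}$$

which gives the first assertion.

By Proposition 2, $\max_{i\le n+1}|S_i-i|=O_P(\sqrt n)$. Hence $S_{n+1}/n-1$, $\max_{i\le n}|U_i-i/n|$ and $\sup|F_n-F|$ are all $O_P(n^{-1/2})$. Since $A/n=F_n(x)-l/n$, it follows that $U_A-s$ and $U_{A+k}-t$ are $O_P(n^{-1/2})$. In particular, with probability tending to one, $U_A$ and $U_{A+k}$ lie in $K$ for all $x\in J$. Finally $U_{A+k}-U_A=D_A/S_{n+1}$, so that

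$$f_n(x)=\frac{k}{D_A}\cdot\frac{S_{n+1}}{n}\cdot\frac1{\bar g(U_A,U_{A+k})}=\frac{k}{D_A}\cdot\frac{1+O_P(n^{-1/2})}{\bar g(s,t)}.\qquad∎$$

We note once that the limit law is stable under small errors. If a process $W_n$ satisfies (2.2) in place of $\hat Q_n$, then $\sup_J|W_n|=O_P(a_n)$. By Slutsky's theorem, (2.2) then also holds for any process of the form

$$\big(1+o_P(a_n^{-2})\big)W_n(x)+o_P(a_n^{-1}). \tag{3.6}$$

Errors of order $\sqrt{k/n}$ are admissible in both places, since $a_n^2\le2\log(n/k)$ and $k/n\to0$.

*Proof of Theorem 1.* As $x$ runs through $J$, the index $A_n(x)$ takes exactly the integer values from $A_n(a)$ to $A_n(b)$. Moreover, $A_n(a)/n\to F(a)$ and $A_n(b)/n\to F(b)$ in probability. Fix a small $\varepsilon>0$. With probability tending to one, this set of indices contains all the integers in the first of the intervals

$$[n(F(a)+\varepsilon),\ n(F(b)-\varepsilon)],\qquad[n(F(a)-\varepsilon),\ n(F(b)+\varepsilon)]$$

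and is contained in the second. The sequence $(V_j)$ is stationary, so Lemma 3 applies to these intervals with $\rho=1\mp2\varepsilon/p$. Letting $\varepsilon\downarrow0$, we find that the process $V_{A_n(x)}$ satisfies (2.2).

By Lemma 4,

$$\hat Q_n(x)=\big(1+O_P(\sqrt{k/n})\big)V_{A_n(x)}+O_P(\sqrt{k/n}).$$

This is of the form (3.6), and the theorem follows. ∎

*Proof of Theorem 2.* We have $Q_n-\hat Q_n=\sqrt k\,(\bar f_n/f-1)$. By Lemma 4 this is $O(k^{3/2}/n)$, which is $o(a_n^{-1})$ under (a).

Under (b), $g''$ is bounded on $K$, and the midpoint of $[s,t]$ is within $1/n$ of $F(x)$. Thus $\bar g(s,t)=g(F(x))+O(k^2/n^2+1/n)$. By (3.5),

$$Q_n-\hat Q_n=O(k^{5/2}/n^2+\sqrt k/n)=o(a_n^{-1}).$$

In either case $Q_n$ satisfies (2.2), by (3.6).

For the band, observe that $\sqrt k\,(f_n-f)/f_n=Q_n/(1+Q_n/\sqrt k)$, and that $Q_n/\sqrt k=O_P(a_n/\sqrt k)=o_P(a_n^{-2})$. Now apply (3.6) again. ∎

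*Remark 1.* The condition $(\log n)^3=o(k)$ in Theorem 1 cannot be relaxed to $(\log n)^3=O(k)$. If $a_n^3/\sqrt k\to c\in(0,\infty)$, then (3.4) gives $Nq_\pm\to\rho e^{-\lambda\mp2c/3}$, and nothing else in the proof changes. The limit in (2.2) becomes $\exp\{-2\cosh(2c/3)e^{-\lambda}\}$.

*Remark 2.* Condition (b) covers the case $\alpha=1/2$ of Theorem 2 of Liu and Van Ryzin. For $\alpha\ne1/2$, their condition (c′) reads $k(\log(n/k))^{1/3}=o(n^{4/5})$ in the text available to us. This appears to be a misprint for $o(n^{2/3})$, which is our (a) and is what their bound (3.19) requires. The exponent $4/5$ does not suffice: if $k=[n^{3/4}]$ and $f'(x)\neq0$ at some $x\in J$, then (3.5) shows that $Q_n(x)-\hat Q_n(x)$ has exact order $n^{1/8}$.

## IV. Hazard Rate Estimation

Let $h=f/(1-F)$ be the hazard rate and $h_n=f_n/(1-F_n)$ its estimate, and put

$$R_n(x)=\sqrt k\,\frac{h_n(x)-h(x)}{h(x)}.$$

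The limit law of Liu and Van Ryzin for this process is another instance of (3.6).

**Theorem 3.** *Under the hypotheses of Theorem 2, (2.2) holds with $R_n$ in place of $\hat Q_n$.*

*Proof.* Since $F(b)<1$ and $\sup|F_n-F|=O_P(n^{-1/2})$, we have $h_n/h=(f_n/f)(1+O_P(n^{-1/2}))$ uniformly on $J$. Consequently

$$R_n(x)=\big(1+O_P(n^{-1/2})\big)Q_n(x)+O_P(\sqrt{k/n}),$$

and Theorem 2 and (3.6) apply. ∎
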